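# Robustness Removes the Curse of Horizon from Model-Based Reinforcement Learning at Almost Every Adversarial Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in a learned dynamics model can grow exponentially along a trajectory. For this reason, the regret bound of the robust algorithm RH-UCRL (Curi, Bogunovic and Krause, 2021) is exponential in the horizon $H$. We show that the adversary itself can remove this factor. We need only that the adversary is able to keep the system near a reference trajectory. Neither the system nor the agent's policies need be stable. For any calibrated model of complexity $\Lambda_T$, any known noise law, and all adversarial powers outside a set of measure $\theta$, our algorithm has robust regret $O(\theta^{-1}\Lambda_T^{1/3}T^{2/3})$, *independent of $H$*. We prove that the dependence on $\Lambda_T$ and $T$ is optimal. In contrast, systems of the same kind can require $2^{\Omega(H)}$ episodes at any one prescribed power, including power zero, which is non-robust RL. RH-UCRL can require $2^{\Omega(H)}$ episodes at every power.

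## 1. Introduction

A policy trained on a learned model has to work on a slightly different system. Consider a robot that must stay upright for $H$ steps. An error in the predicted tilt can double at each step. A policy that only just balances in the model may therefore fall in reality unless the model is accurate to $2^{-H}$.

This effect dominates the guarantees for learning with general calibrated models. Curi et al. (2021) bound the robust regret of RH-UCRL after $T$ episodes by
$$O\big(L_rC^H\beta_T^HH^{3/2}\sqrt{T\Gamma_T}\big),$$
where $C>1$, $\beta_T$ is a confidence parameter and $\Gamma_T$ measures model complexity. The bound is vacuous until $T$ is exponential in $H$. Yet their experiments succeed within 200 episodes, and robust training sometimes beats non-robust training even on the non-robust objective. Can robustness make learning fundamentally easier?

We show that it can. A policy that survives an adversary of power $\rho+\Delta$ has a margin at power $\rho$, and a small model error acts like one more push. The margin costs $V(\rho)-V(\rho+\Delta)$, where $V$ is the optimal robust value. Since $V$ is monotone and bounded, it is steep only on a small set of powers, however unstable the system is.

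The main obstacle is exploration. The worst-case adversary knows the true dynamics and can steer along trajectories that the learner cannot reproduce. We overcome this by making each player act *against* the hallucinated control, whereas in RH-UCRL each player is helped by it.

**Main contributions.** We replace $C^H$ by a *tracking gain* $K$, which is independent of $H$ under standard stabilizability or controllability conditions (Proposition 2). We then prove:

1. A regret bound of order $\mathrm{poly}(K)\,\Lambda_T^{1/3}T^{2/3}$ at almost every power, using a training adversary whose extra power tends to zero (Theorem 1, Corollary 1).
2. A horizon-free sample complexity bound with no extra training power, for classes of bounded eluder dimension (Theorem 2).
3. Optimality of the rate $\Lambda_T^{1/3}T^{2/3}$, and necessity of a polynomial factor in $K$ (Theorem 3).
4. Exponential separations from non-robust RL (Theorem 4) and from RH-UCRL (Proposition 3).

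## 2. Related Work

**Robust RL.** We follow the protocol of Curi et al. (2021), which covers the adversarial setting of Pinto et al. (2017) and the action-robust setting of Tessler et al. (2019). Shi et al. (2023) show that robustness can reduce the sample complexity of tabular MDPs by a polynomial factor in the horizon. Our separation is exponential.

**Provable Model-Based RL.** Hallucinated control is due to Curi et al. (2020). Bounds polynomial in $H$ are known under Gaussian noise (Kakade et al., 2020; Sukhija et al., 2025; Flynn et al., 2026), or given a Lipschitz constant for the value function (Chowdhury and Gopalan, 2019). For sub-Gaussian noise, Sukhija et al. (2025) remove the $H$-th power of the information gain. Theorem 4 shows that some exponential factor must remain in that setting. Wang et al. (2025) obtain horizon-free bounds by learning transition laws in Hellinger distance. We need only confidence intervals for the next state, which is much weaker when the noise is small or degenerate.

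**Margins and Perturbed Systems.** Ho et al. (2021) derive mistake bounds from an assumed robustness margin. Prajapat et al. (2025) compete with policies that have a constraint margin, using error bounds that grow geometrically with the horizon. Mania et al. (2022) use trajectory tracking for system identification. That robust systems admit finite approximations is known in verification (Fränzle, 1999; Liu, 2017). Colonius and Kliemann (2000) use monotonicity in the control range to show that, under an accessibility condition, exact and perturbed controllability agree at all but countably many ranges. Our result is a quantitative learning counterpart of these qualitative principles. Our exploration bonus is a smooth version of the R-max rule (Brafman and Tennenholtz, 2002).

## 3. Problem Statement

All vector norms are maximum norms, and matrix norms are the induced ones. Write $z=(s,a,\bar a)$ for a state $s\in\mathbb R^p$, an agent action $a$ in a compact set, and an adversary action $\bar a$. From a fixed $s_0$, the system evolves as
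$$s_{h+1}=f(z_h)+\omega_h,\qquad h=0,\dots,H-1. \tag{1}$$
The map $f$ is unknown. The noise vectors are i.i.d. with an arbitrary known law, which may be a point mass. The reward $r$ is known and takes values in $[0,1]$. We use the normalized return $G=\frac1H\sum_{h<H}r(z_h)$. The agent chooses from a class $\Pi$ of state-feedback policies.

**Assumption 1 (Lipschitz continuity).** The maps $f$, $r$ and all $\pi\in\Pi$ are Lipschitz, with known constants $L_f,L_r,L_\pi\ge1$.

The adversary's action sets $\bar{\mathcal A}_\rho$ are nonempty, compact and nondecreasing in the *power* $\rho\in[0,2]$. Let $\bar\Pi_\rho$ be the set of all Borel history-dependent policies with values in $\bar{\mathcal A}_\rho$. Define
$$F(\pi,\rho)=\inf_{\bar\pi\in\bar\Pi_\rho}\mathbb E_{f,\pi,\bar\pi}[G],\qquad V(\rho)=\sup_{\pi\in\Pi}F(\pi,\rho).$$
The function $V$ is nonincreasing, with values in $[0,1]$.

**Learning protocol.** In episode $t$, the learner selects $\pi_t\in\Pi$ and a training adversary $\bar\pi_t$. It observes one trajectory of (1), including $s_H$.

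**Performance metric.** For a target power $\rho\in[0,1]$, the robust regret is
$$R_T(\rho)=\sum_{t=1}^T\big[V(\rho)-F(\pi_t,\rho)\big].$$
A policy is $\epsilon$-optimal at $\rho$ if $F(\pi,\rho)\ge V(\rho)-\epsilon$.

**Statistical Model.** After $t$ episodes, a model supplies a mean $\mu_t$ and an uncertainty vector $\sigma_t$.

**Assumption 2 (Calibrated model).** Under any learner, with probability at least $1-\delta$, we have $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ coordinatewise, everywhere and for all $t\le T$.

Let $\Lambda_T>0$ be a number such that every run satisfies
$$\sum_{t=1}^T\max_{h<H}\|\beta_t\sigma_{t-1}(z_{h,t})\|^2\le\Lambda_T. \tag{2}$$
One may always take $\Lambda_T=\beta_T^2\Gamma_T$ in the notation of Curi et al. (2021). Since (2) counts only one point per episode, it can be much smaller.

**Tracking gain.** The following quantity measures how well the adversary can make up for small errors.

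**Definition 1.** The adversary has *tracking gain* $K\ge1$ if, for every $\pi\in\Pi$, there are Borel maps $\mathsf T_h(s^*_{0:h},\bar a^*_{0:h},s_{0:h})\in\bar{\mathcal A}_2$ with the following property.

Let $\rho\in[0,1]$, $\xi\in[0,1/K]$ and $h<H$. Take a reference $z^*_{0:h}$ and a follower $z_{0:h}$, both starting at $s_0$ with the agent playing $\pi$. Suppose that $\bar a_j^*\in\bar{\mathcal A}_\rho$ and that $\bar a_j$ is given by $\mathsf T_j$, for all $j\le h$. Suppose also that, for some $\omega_j$ in the support of the noise,
$$\|s^*_{j+1}-f(z_j^*)-\omega_j\|\le\xi,\qquad\|s_{j+1}-f(z_j)-\omega_j\|\le\xi\qquad(j<h).$$
Then $\|z_h-z_h^*\|\le K\xi$ and $\bar a_h\in\bar{\mathcal A}_{\rho+K\xi}$.

The maps $\mathsf T_h$ may depend on $f$ and are used only in the analysis. The learner knows only a valid value of $K$. Every system has a finite tracking gain, and Section 5 gives conditions under which it does not grow with $H$. Throughout, $c=1+2L_fK$.

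## 4. The Margin H-UCRL Algorithm (MH-UCRL)

### 4.1 Policy Evaluation Against the Hallucination

We first tighten the confidence intervals by Lipschitz interpolation (Milanese and Novara, 2004). Coordinatewise, set
$$\overline f_t(z)=\inf_{z'}\big\{(\mu_{t-1}+\beta_t\sigma_{t-1})(z')+L_f\|z-z'\|\big\},$$
$$\underline f_t(z)=\sup_{z'}\big\{(\mu_{t-1}-\beta_t\sigma_{t-1})(z')-L_f\|z-z'\|\big\}.$$
Call a pair of $L_f$-Lipschitz maps with $\underline f\le f\le\overline f$ a *bracket*. Its width $w(z)=\|\overline f(z)-\underline f(z)\|$ is $2L_f$-Lipschitz. On the calibration event, $(\underline f_t,\overline f_t)$ is a bracket and $w_t\le2\|\beta_t\sigma_{t-1}\|$. If the envelopes are infinite or cross, the learner acts arbitrarily.

A bracket defines the hallucinated dynamics
$$s_{h+1}=f^{\eta_h}(z_h)+\omega_h,\qquad f^{\eta}=\underline f+\eta\odot(\overline f-\underline f), \tag{3}$$
where $\eta_h\in[0,1]^p$ is a Borel function of $z_{0:h}$.

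Fix a tolerance $\xi\in(0,1/K]$ and put
$$\rho^+=\rho+K\xi,\qquad W=\max_{h<H}w(z_h),\qquad b(x)=\min\{1,x^2/\xi^2\}.$$
With expectations taken under (3), define
$$U(\pi)=\inf_{\bar\pi\in\bar\Pi_\rho}\ \inf_\eta\ \mathbb E\,[G+b(W)], \tag{4}$$
$$\Phi(\pi)=\max_{\bar\pi\in\bar\Pi_{\rho^+}}\ \inf_\eta\ \mathbb E\,[b(W)]. \tag{5}$$
The value $U$ is pessimistic where the model is accurate, which preserves the margin. It is optimistic once a trajectory meets large uncertainty. The value $\Phi$ is the amount of uncertainty that the training adversary can reach whatever the model errors are.

### 4.2 The Algorithm

Let $U_t$ and $\Phi_t$ denote (4) and (5) for the bracket of episode $t$. In that episode, MH-UCRL plays

- an agent policy $\pi_t\in\arg\max_{\pi\in\Pi}U_t(\pi)$, and
- a training adversary $\bar\pi_t$ attaining $\Phi_t(\pi_t)$.

After $T$ episodes, it outputs the $\pi_t$ with the smallest $\Phi_t(\pi_t)$.

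Both problems are zero-sum games with known dynamics, on the state augmented by the running maximum of $w$. Like Curi et al. (2021), we assume that the optimizations over $\Pi$ can be solved. Our results concern sample efficiency.

### 4.3 Theoretical Analysis

All proofs are in the Supplementary Material.

**General results.** The first bound holds at every power.

**Theorem 1.** *Under Assumptions 1 and 2, let $\rho\in[0,1]$ and $\xi\in(0,1/K]$. With probability at least $1-2\delta$, MH-UCRL satisfies*
$$R_T(\rho)\le T\big[V(\rho)-V(\rho+K\xi)\big]+\frac T4(L_rK\xi)^2+2c^2\Big(\frac{4\Lambda_T}{\xi^2}+\ln\frac1\delta\Big). \tag{6}$$
*On the same event, its output is $\epsilon$-optimal at $\rho$, where $T\epsilon$ is the right-hand side of (6).*

The first term is controlled by the slope
$$M(\rho)=\sup_{0<\Delta\le1}\frac{V(\rho)-V(\rho+\Delta)}{\Delta}.$$

**Corollary 1.** *For every system, horizon and $\theta>0$, we have $M(\rho)\le2/\theta$ for all $\rho\in[0,1]$ outside a set of Lebesgue measure at most $\theta$. If $T\ge K^4\Lambda_T$ and $\xi=(K\Lambda_T/T)^{1/3}$, then with probability at least $1-2\delta$,*
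$$R_T(\rho)\le\big(M(\rho)+L_r^2+72L_f^2\big)\,(K^4\Lambda_T)^{1/3}\,T^{2/3}+18L_f^2K^2\ln\tfrac1\delta .$$
*If $M(\rho)=0$, the choice $\xi=(\Lambda_T/T)^{1/4}$ replaces the first term by $(L_r^2+72L_f^2)K^2\sqrt{\Lambda_TT}$.*

The exceptional set depends on the system and the horizon. The bound on its measure does not, and the learner need not know $M(\rho)$. The case $M(\rho)=0$ arises when the adversary's constraint does not bind, as can happen when it pays for its actions in the manner of $\mathcal H_\infty$ control.

**Training without extra power.** In Corollary 1, the training adversary exceeds the target power by $(K^4\Lambda_T/T)^{1/3}$. This excess can be removed at polynomial cost.

Suppose $f$ lies in a known class $\mathcal F$ of $L_f$-Lipschitz maps. Following Russo and Van Roy (2013), let $d_E(\alpha)$ be the largest $n$ for which there are points $z_1,\dots,z_n$ and maps $g_k,g_k'\in\mathcal F$ with
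$$\sum_{j<k}\|g_k(z_j)-g'_k(z_j)\|^2\le\alpha^2<\|g_k(z_k)-g'_k(z_k)\|^2\qquad(k\le n).$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\epsilon,\theta\in(0,1)$, $\alpha=\epsilon^{3/2}\theta/(2KL_r)$ and $m=d_E(\alpha)+1$. Suppose that*
$$T\ge\frac{2m}{\epsilon}\Big(\frac{4c^2m^2\Lambda_T}{\alpha^2}+\ln\frac1\delta\Big).$$
*There is a learner that, given $\rho$, trains only with adversaries in $\bar\Pi_\rho$ and has the following guarantee. For all $\rho\in[0,1]$ outside a set of measure at most $3\theta$, its output is $4\epsilon$-optimal at $\rho$ with probability at least $1-2\delta$.*

**Gaussian Process Models.** The horizon does not re-enter through $\Lambda_T$. Take a kernel bounded by one on the diagonal. Let $\gamma_n$ be its maximum information gain for $n$ points, with regularizer one.

**Proposition 1.** *Let $f=f_0+g$, where $f_0$ is known and each coordinate of $g$ has RKHS norm at most $B_f$. Let each noise coordinate be $\varsigma$-sub-Gaussian. There is a calibrated model with*
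$$\Lambda_T=\Big(B_f+\varsigma\sqrt{2\gamma_n+2\ln(p/\delta)}\Big)^2(1+6\gamma_T),\qquad n=T\lfloor1+\log_2T\rfloor.$$
*Moreover, for $\alpha\le1$, every integer $n\le d_E(\alpha)$ satisfies $n\alpha^2\le3(4B_f^2+1)\gamma_n$.*

Consider kernels acting on $d$ bounded coordinates. For linear and squared-exponential kernels, $\gamma_T$ is polylogarithmic (Srinivas et al., 2010), so Corollary 1 gives regret $\tilde O(T^{2/3})$. For Matérn-$\nu$ kernels, $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021), so the regret is sublinear when $\nu>d/2$. In all these cases, Theorem 2 needs a number of episodes polynomial in $K$, $1/\epsilon$ and $1/\theta$. Given $K$, none of these bounds contains $H$, even inside a logarithm.

## 5. Robust RL Applications and Lower Bounds

### 5.1 Adversarial-, Action- and Parameter-Robust RL

**Proposition 2.** *Under Assumption 1, the following are valid tracking gains.*

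**(a)** *For every system, $K=2H(L_fL_\pi)^H$.*

**(b)** *Let $\bar a=(v,u)$, let $\bar{\mathcal A}_\rho=\mathcal V\times\{\|u\|\le\rho\}$, and let*
$$f(z)=As+B\big(g(s,a,v)+u\big),$$
*where $g$ is $L_g$-Lipschitz and $L_g\ge1$. If $S=\sum_{j\ge0}\|(A+BQ)^j\|$ is finite for some matrix $Q$, then $K=2S(L_gL_\pi+\|Q\|)$.*

**(c)** *Fix $k,D\ge1$. For every $\pi$, suppose that $(s,\bar a)\mapsto f(s,\pi(s),\bar a)$ is defined for $\|\bar a\|\le1$, with a derivative that is bounded by $D$ and $D$-Lipschitz. Suppose that at every state and zero adversary input, the derivative of the noise-free $k$-step map in its $k$ adversary inputs has full row rank, with pseudoinverse of norm at most $D$. Then there are $\tau_0,C_0>0$, depending only on $k$ and $D$, with the following property. If $\|\omega_h\|\le\tau$ and $\bar{\mathcal A}_\rho=\{\|\bar a\|\le\tau\rho\}$ for some $\tau\in(0,\tau_0]$, then $K=C_0L_\pi/\tau$.*

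**Adversarial robustness.** Take any $L$-Lipschitz system $f_0(s,a,v)$, with $L\ge1$ and any adversary $v$. Give the adversary an additional state push $\tau u$, where $0<\tau\le1$. Part (b), with $A=Q=0$ and $B=\tau I$, yields $K=2LL_\pi/\tau$. Thus *every* Lipschitz robust RL problem becomes horizon-free, with high probability, once the adversary receives a small push of random radius. Part (c) is a uniform Kalman rank condition and allows a scalar adversary.

**Action robustness.** When the perturbation is added to the agent's action, part (b) covers $f=As+B(g_0(s)+a+u)$ for any stabilizable pair $(A,B)$ and any Lipschitz $g_0$. The torque-controlled pendulum has this form. The learner need not know $A$, $B$ or $g_0$.

**Parameter robustness.** An adversary that fixes one parameter for the whole episode cannot react to errors. Our upper bounds use feedback adversaries and do not cover this setting.

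### 5.2 Lower Bounds

Here $H$ is a multiple of four, $\bar{\mathcal A}_\rho=[-\rho,\rho]$, and $\Pi$ consists of the constant policies. In Theorems 3 and 4, the learner may randomize and may train with any adversary in $\bar\Pi_2$.

**Theorem 3 (The rate is optimal).** *Let $\kappa,\Lambda\ge1$, $T\ge\kappa^2\Lambda$ and $H\ge8+2\log_3T$. There is a finite family of two-dimensional systems with $L_f=7$, $L_r=L_\pi=1$, $K=12\kappa$ and $M(\rho)\le1/16$ for all $\rho\in[0,1]$. It has a calibrated model with $\Lambda_T=\Lambda$. For every learner and every $\rho\in[0,1]$, a uniformly drawn member of the family gives*
$$\mathbb E\,R_T(\rho)\ge\tfrac1{192}(\kappa^2\Lambda)^{1/3}T^{2/3}.$$

Since $H$ may be logarithmic in $T$, even a bound polynomial in $H$ cannot improve the exponent $2/3$. Taking $\Lambda=1$ and $T=\kappa^2$ shows that an exponentially large tracking gain can force exponentially many episodes at every power.

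**Theorem 4 (A prescribed power is exponentially hard).** *Fix $\nu>1$ and $\rho_0\in[0,1]$. There is a class of noise-free scalar systems whose unknown part ranges over the unit ball of the Matérn-$\nu$ RKHS on $[0,1]$, such that:*

1. *$K$ and all Lipschitz constants are $O_\nu(1)$, and $\Lambda_T=\tilde O(T^{1/(2\nu+1)})$, uniformly in $H$.*
2. *A learner that outputs a $\frac15$-optimal policy at $\rho_0$ with probability above $\frac12$, on every member of the class, needs at least $c_\nu3^{H/(4\nu)}-2$ episodes, where $c_\nu>0$.*

For $\rho_0=0$, non-robust RL on this class needs exponentially many episodes. By Corollary 1, robust RL on the same class at a uniformly random power needs a number independent of $H$. The non-robust learner may also train with an adversary, so the separation comes from the objective.

**Proposition 3 (RH-UCRL fails at every power).** *There is a scalar system with one unknown parameter and $K=10$ on which RH-UCRL, with the GP model of Curi et al. (2021), has $R_T(\rho)\ge T/8$ for all $\rho\in[0,1]$ and all $T\le3^{H/2}$.*

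## 6. Conclusion

When the adversary can track, the exponential dependence on the horizon is confined to a small set of adversarial powers. Elsewhere, the optimal robust regret for calibrated models is of order $\Lambda_T^{1/3}T^{2/3}$. Attaining it calls for pessimism about small model errors and optimism about large ones.

Our bounds leave the exponent of $K$ between $2/3$ and $4/3$. Theorem 3 concerns general calibrated models, so particular kernels or noise laws may admit faster rates.

---

# Supplementary Material

## A. Relevant Definitions and Results

Fix a bracket, a policy $\pi$, a power $\rho\in[0,1]$ and a tolerance $\xi\in(0,1/K]$. We use two facts about (3).

- Its one-step error $\|f^{\eta_h}(z_h)-f(z_h)\|$ is at most $w(z_h)$.
- The true dynamics correspond to the Borel choice $\eta^f=(f-\underline f)/(\overline f-\underline f)$, taken coordinatewise with $0/0=0$.

**Lemma 1 (Saddle point).** *There are $\bar\pi^\circ\in\bar\Pi_{\rho^+}$ and $\eta^\circ$ such that, for all $\bar\pi\in\bar\Pi_{\rho^+}$ and all $\eta$,*
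$$\mathbb E_{\bar\pi,\eta^\circ}[b(W)]\le\Phi(\pi)\le\mathbb E_{\bar\pi^\circ,\eta}[b(W)].$$

*Proof.* Set $\phi_H(s,x)=b(x)$. With $z=(s,\pi(s),\bar a)$, define
$$\phi_h(s,x)=\max_{\bar a\in\bar{\mathcal A}_{\rho^+}}\ \min_{\eta\in[0,1]^p}\ \mathbb E\,\phi_{h+1}\big(f^\eta(z)+\omega,\ \max\{x,w(z)\}\big).$$
By dominated convergence and compactness, each $\phi_h$ is bounded and continuous. Hence the outer maximum has a Borel selector $\bar\pi_h^\circ(s,x)$, and the inner minimum has a Borel selector $\eta_h^\circ(s,x,\bar a)$.

Let $x_h=\max_{j<h}w(z_j)$, with $x_0=0$. The process $\phi_h(s_h,x_h)$ is a submartingale under $(\bar\pi^\circ,\eta)$ and a supermartingale under $(\bar\pi,\eta^\circ)$. Its terminal value is $b(W)$. Both inequalities therefore hold with $\phi_0(s_0,0)$ in the middle, and together they show that $\phi_0(s_0,0)=\Phi(\pi)$. ∎

**Lemma 2 (Shadowing).** *Let $\bar\pi^*\in\bar\Pi_\rho$ and $\eta^*$ generate a trajectory $z^*$, and fix any $\eta$. There is $\bar\pi\in\bar\Pi_{\rho^+}$ whose trajectory $z$ under $\eta$ and the same noise has the following property. For almost every noise sequence and every $x\in[0,\xi]$, if all one-step errors of both trajectories are at most $x$, then $\max_h\|z_h-z_h^*\|\le Kx$.*

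*Proof.* Since $\eta$ is fixed, the past noise $\omega_j=s_{j+1}-f^{\eta_j}(z_j)$ is a Borel function of the observed history. At time $h$, the adversary can therefore compute $z^*_{0:h}$. Let it play the output of $\mathsf T_h$ if that lies in $\bar{\mathcal A}_{\rho^+}$, and $\bar a_h^*$ otherwise.

Consider a path with errors at most $x$. Apply Definition 1 with tolerance $x$, inductively in $h$. The output of $\mathsf T_h$ lies in $\bar{\mathcal A}_{\rho+Kx}\subseteq\bar{\mathcal A}_{\rho^+}$, so it is always played, and $\|z_h-z^*_h\|\le Kx$. ∎

**Lemma 3 (Evaluation).**
$$F(\pi,\rho^+)-\tfrac14(L_rK\xi)^2\ \le\ U(\pi)\ \le\ F(\pi,\rho)+\sup_{\bar\pi\in\bar\Pi_\rho}\mathbb E_{f,\pi,\bar\pi}[b(W)].$$

*Proof.* For the upper bound, take $\eta=\eta^f$ in (4).

For the lower bound, take any pair $(\bar\pi^*,\eta^*)$ in (4), with return $G^*$ and maximal width $W^*$. Apply Lemma 2 with $\eta=\eta^f$, so that the follower runs on the true system. Call its return $G$. If $W^*\le\xi$, all errors are at most $W^*$, and
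$$G\le G^*+L_rKW^*\le G^*+(W^*/\xi)^2+\tfrac14(L_rK\xi)^2.$$
If $W^*>\xi$, then $G\le1\le G^*+b(W^*)$. Hence
$$F(\pi,\rho^+)\le\mathbb E[G]\le\mathbb E[G^*+b(W^*)]+\tfrac14(L_rK\xi)^2.$$
Take the infimum over $(\bar\pi^*,\eta^*)$. ∎

The next lemma shows that the training adversary, which does not know $f$, finds nearly as much uncertainty as any adversary that does.

**Lemma 4 (Exploration).** *Every $\bar\pi\in\bar\Pi_\rho$ satisfies*
$$\mathbb E_{f,\pi,\bar\pi}[b(W)]\le c^2\Phi(\pi),\qquad\mathbb P_{f,\pi,\bar\pi}(W>c\xi)\le\Phi(\pi).$$

*Proof.* Apply Lemma 2 with the reference $(\bar\pi,\eta^f)$ and with $\eta=\eta^\circ$. Let $W^*$ and $W$ be the maximal widths of the reference and the follower. Lemma 1 gives $\mathbb E[b(W)]\le\Phi(\pi)$.

The reference has no errors, and the follower's errors are at most $W$. If $W\le\xi$, the trajectories are within $KW$ of each other. Since $w$ is $2L_f$-Lipschitz, this gives $W^*\le cW$. If $W>\xi$, then $b(W)=1$. In both cases,
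$$b(W^*)\le c^2b(W),\qquad\mathbf 1\{W^*>c\xi\}\le b(W).$$
Take expectations. ∎

**Lemma 5 (Total uncertainty).** *Let a learner choose any policies $\pi_t$, and let $\bar\pi_t$ attain $\Phi_t(\pi_t)$. With probability at least $1-2\delta$, calibration holds and*
$$\sum_{t=1}^T\Phi_t(\pi_t)\le2\Big(\frac{4\Lambda_T}{\xi^2}+\ln\frac1\delta\Big).$$

*Proof.* Let $X_t=b(\max_hw_t(z_{h,t}))$ if the envelopes of episode $t$ form a bracket, and $X_t=0$ otherwise. Let $Y_t$ be its conditional mean at the start of the episode.

For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\sum_{j\le t}(Y_j/2-X_j)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tY_t\le2\sum_tX_t+2\ln(1/\delta).$$
On the calibration event, $\Phi_t(\pi_t)\le Y_t$, because $\eta^f$ is admissible in (5). On that event, (2) also gives $\sum_tX_t\le4\Lambda_T/\xi^2$. ∎

## B. Proofs from Section 4.3

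**Proof of Theorem 1.** Work on the event of Lemma 5. Lemma 3, the choice of $\pi_t$, and Lemma 4 give
$$V(\rho^+)-\tfrac14(L_rK\xi)^2\le\max_\pi U_t(\pi)=U_t(\pi_t)\le F(\pi_t,\rho)+c^2\Phi_t(\pi_t).$$
Summing over $t$ and applying Lemma 5 proves (6). For the output, use the same inequality and bound the smallest $\Phi_t(\pi_t)$ by the average. ∎

**Proof of Corollary 1.** The first claim is the Hardy–Littlewood maximal inequality, whose short proof we recall. Extend $V$ by $V(0)$ to negative arguments. If $M(\rho)>\lambda$, then $\rho$ lies in an open interval $(x,y)$ with $V(x)-V(y)>\lambda(y-x)$.

Any compact subset of the union of these intervals has a finite subcover that splits into two families of disjoint intervals. Within each family, the drops of $V$ sum to at most one, so the lengths sum to at most $1/\lambda$. The union therefore has measure at most $2/\lambda$. Take $\lambda=2/\theta$.

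Next put $\Delta=K\xi$. Both choices of $\xi$ give $\Delta\le1$. Since $c\le3L_fK$, (6) implies
$$R_T(\rho)\le TM(\rho)\Delta+\tfrac14TL_r^2\Delta^2+72L_f^2K^4\Lambda_T/\Delta^2+18L_f^2K^2\ln\tfrac1\delta.$$
The two choices give $\Delta^3=K^4\Lambda_T/T$ and $\Delta^4=K^4\Lambda_T/T$, respectively. Substitution proves both bounds. ∎

**Proof of Theorem 2.** Put $\xi=\epsilon\theta/(KL_r)$ and $\zeta=\alpha/(cm)$. Then $4\alpha^2/\xi^2=\epsilon$ and $K\zeta\le\theta/m$. We exclude the powers $\rho<K\zeta$.

*Step 1: exploration.* Use (5) with tolerance $\zeta$ and base power $\rho-K\zeta$, so that the training power is exactly $\rho$. In each episode, choose $\pi_t$ to maximize $\Phi_t$, and choose $\bar\pi_t$ to attain this value. Keep the bracket $(\underline f,\overline f)$ of the episode with the smallest $\Phi_t(\pi_t)$.

By Lemma 5 and the condition on $T$, with probability at least $1-2\delta$ this bracket has $\max_\pi\Phi(\pi)\le\epsilon/m$. By Lemma 4, the closed set $N=\{z:w(z)\le\alpha/m\}$ then satisfies
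$$\mathbb P_{f,\pi,\bar\pi}(z_h\notin N\text{ for some }h)\le\epsilon/m\qquad\text{for all }\pi\in\Pi,\ \bar\pi\in\bar\Pi_{\rho-K\zeta}. \tag{7}$$

*Step 2: few powers reveal anything new.* For a closed set $N$, define the open set
$$I(N)=\big\{z:\ \exists g\in\mathcal F\text{ with }\|g-f\|\le\alpha/m\text{ on }N\text{ and }\|g(z)-f(z)\|>\alpha\big\}.$$
Call $\rho\in[K\zeta,1]$ *deceptive* if some closed $N$ satisfies (7), yet some pair in $\Pi\times\bar\Pi_\rho$ visits $I(N)$ with probability greater than $\epsilon$. This property does not depend on the learner's data.

Suppose that $\rho_1<\dots<\rho_m$ are deceptive and at least $K\zeta$ apart, with witnesses $N_1,\dots,N_m$. The witnessing trajectory at $\rho_j$ visits $I(N_j)$ with probability greater than $\epsilon$. For each $k>j$, we have $\rho_j\le\rho_k-K\zeta$, so this trajectory leaves $N_k$ with probability at most $\epsilon/m$. By a union bound, there is a point
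$$z_j\in I(N_j)\cap\bigcap_{k>j}N_k.$$
Let $g_k$ witness $z_k\in I(N_k)$. Then
$$\sum_{j<k}\|g_k(z_j)-f(z_j)\|^2\le m(\alpha/m)^2\le\alpha^2<\|g_k(z_k)-f(z_k)\|^2.$$
This contradicts $m>d_E(\alpha)$.

The deceptive powers are therefore covered by at most $m-1$ intervals of radius $K\zeta$. Together with $[0,K\zeta)$, these have total length at most $2\theta$.

*Step 3: planning.* Let $\mathcal G=\{g\in\mathcal F:\underline f\le g\le\overline f\}$, which contains $f$. The coordinatewise infimum and supremum of $\mathcal G$ form a new bracket, with width $w'$. The learner outputs a maximizer $\hat\pi$ of (4) for this bracket, at power $\rho$ and tolerance $\xi$.

If $w'(z)>2\alpha$, some $g\in\mathcal G$ differs from $f$ at $z$ by more than $\alpha$. On the set $N$ of Step 1, this $g$ satisfies $\|g-f\|\le w\le\alpha/m$. Hence $z\in I(N)$. If $\rho$ is not deceptive, every pair in $\Pi\times\bar\Pi_\rho$ therefore satisfies
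$$\mathbb E_{f,\pi,\bar\pi}\big[b(\max_hw'(z_h))\big]\le4\alpha^2/\xi^2+\epsilon=2\epsilon.$$
Since $\frac14(L_rK\xi)^2\le\epsilon$, Lemma 3 gives $F(\hat\pi,\rho)\ge V(\rho+K\xi)-3\epsilon$.

Finally, $\int_0^1[V(\rho)-V(\rho+K\xi)]\,d\rho\le K\xi\le\epsilon\theta$. The integrand is nonnegative, so it exceeds $\epsilon$ on a set of measure at most $\theta$. Excluding this set as well completes the proof. ∎

## C. Gaussian Process Dynamical Models

We use two standard facts about kernel regression with regularizer one.

- For predictable inputs, conditionally $\varsigma$-sub-Gaussian noise and a scalar target of norm at most $B_f$, the following holds with probability at least $1-\delta$. After every number $j$ of observations and at every point, the error is at most $B_f+\varsigma\sqrt{2\gamma_j+2\ln(1/\delta)}$ times the posterior standard deviation (Abbasi-Yadkori, 2012, Theorem 3.11).
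- Along any sequence of $j$ points, the successive posterior variances sum to at most $2\gamma_j/\ln2\le3\gamma_j$ (Srinivas et al., 2010).

**Proof of Proposition 1.** We train on a subset of the transitions. In episode $t$, let $v_h$ be the posterior variance at $z_{h,t}$ given the data kept from earlier episodes. Keep transition $h$ if $v_h\ge1/T$ and $v_h\ge2v_j$ for every transition $j<h$ already kept in this episode.

Since $v_h\le1$, at most $\lfloor1+\log_2T\rfloor$ transitions are kept per episode. Each decision is made before $\omega_h$ is drawn, so the first fact applies to the kept data. A union bound over the $p$ coordinates gives calibration.

Let $v^{(t)}$ be the variance of the last transition kept in episode $t$, or zero if none is kept. The rule ensures that $\max_hv_h\le1/T+2v^{(t)}$. These last transitions form a subsequence of the training data of length at most $T$, and additional data only reduce variances. Thus $\sum_tv^{(t)}\le3\gamma_T$, which gives the stated $\Lambda_T$.

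For the last claim, take a sequence of length $n$ as in the definition of $d_E(\alpha)$. Let $\varphi$ be the feature map and put $\Sigma_k=I+\sum_{j<k}\varphi(z_j)\otimes\varphi(z_j)$. Let $\vartheta$ be a coordinate of $g_k-g'_k$ with $|\vartheta(z_k)|>\alpha$. By Cauchy–Schwarz,
$$\alpha^2<\langle\vartheta,\Sigma_k\vartheta\rangle\,\langle\varphi(z_k),\Sigma_k^{-1}\varphi(z_k)\rangle.$$
The first factor is at most $4B_f^2+\alpha^2\le4B_f^2+1$. The second is the posterior variance at $z_k$. Sum over $k$. ∎

## D. Proofs from Section 5

### D.1 Proof of Proposition 2

Write $x_h=s_h-s_h^*$. Let $e_h$ and $e_h^*$ be the one-step errors, each of norm at most $\xi$. In (b) and (c), the tracker's output is clipped to $\bar{\mathcal A}_2$. The bounds below show inductively that no clipping occurs under the hypotheses of Definition 1.

**(a)** Play $\bar a_h=\bar a_h^*$. Then $\|x_{h+1}\|\le L_fL_\pi\|x_h\|+2\xi$, so
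$$\|z_h-z_h^*\|\le L_\pi\|x_h\|\le2H(L_fL_\pi)^H\xi.$$

**(b)** Play $v_h=v_h^*$ and
$$u_h=u_h^*+g(s_h^*,\pi(s_h^*),v_h^*)-g(s_h,\pi(s_h),v_h^*)+Qx_h.$$
Then $x_{h+1}=(A+BQ)x_h+e_h-e_h^*$, so $\|x_h\|\le2S\xi$. Each of $\|x_h\|$, $\|a_h-a_h^*\|$ and $\|u_h-u_h^*\|$ is at most $(L_gL_\pi+\|Q\|)\|x_h\|\le K\xi$.

**(c)** Let $\Psi_j(s,u,n)$ be the $j$-step closed-loop map, with adversary inputs $u$ and additive state inputs $n$. By the chain rule, there is $C=C(k,D)\ge1$ such that the derivative of each $\Psi_j$, $j\le k$, is bounded by $C$ and is $C$-Lipschitz. Set $\tau_0=1/(4DC^2)$ and $C_0=4DC^3$.

Divide time into blocks of length $k$. At the start of a block, with reference state $s^*$ and discrepancy $x$, compute
$$y=-(\partial_u\Psi_k)^\dagger(\partial_s\Psi_k)\,x,$$
with derivatives taken at $(s^*,0,0)$. During the block, add the successive components of $y$ to the reference actions. This rule is causal.

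We show by induction that $\|x\|\le4C\xi$ at the start of every block. Given this bound,
$$\|(x,y)\|\le DC\|x\|\le4DC^2\xi\le\tau K\xi\le\tau,$$
so the actions lie in $\bar{\mathcal A}_{\rho+K\xi}$. The reference inputs satisfy $\|u^*\|\le\tau$ and $\|n^*\|\le\tau+\xi\le2\tau$. The segment from $(s^*,u^*,n^*)$ to $(s^*+x,u^*+y,n^*)$ is therefore within $2\tau$ of $(s^*,0,0)$.

The derivative of $\Psi_k$ at $(s^*,0,0)$ annihilates $(x,y,0)$, and $\|n-n^*\|\le2\xi$. Hence the discrepancy at the start of the next block has norm at most
$$2\tau C\cdot DC\|x\|+2C\xi\le\tfrac12\|x\|+2C\xi\le4C\xi.$$
Within a block, the states differ by at most $4DC^3\xi$. This gives $\|z_h-z_h^*\|\le K\xi$. ∎

### D.2 Proofs of the Lower Bounds

Put $\mathrm{cl}(x)=\max\{-1,\min\{x,0\}\}$. All systems below start at zero and have a state coordinate $x$. Where the agent chooses an effort $\ell\in[-1,2]$, the reward is
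$$r=\tfrac12\big(1+\mathrm{cl}(x)\big)+\tfrac1{16}(2-\ell). \tag{8}$$

**Lemma 6 (Crash).** *Let $3^{-H/4}\le y\le1$. Suppose that $x_{h_0}\le-y$ for some $h_0\le H/4$, and that $x_{h+1}\le4\,\mathrm{cl}(x_h)+y$ for all $h\ge h_0$. Then the first term of (8) averages at most $1/4$ over the episode.*

*Proof.* If $x_h\le-v$ with $y\le v\le1$, then $x_{h+1}\le-4v+y\le-3v$. Thus $x_h\le-\min\{1,3^{h-h_0}y\}$ for $h\ge h_0$, and the first term vanishes for all $h\ge H/2$. ∎

**Proof of Theorem 3.** Set
$$\Delta=\tfrac13(\kappa^2\Lambda/T)^{1/3},\qquad n=\lceil16\Delta T+2\rceil,\qquad y=\Delta/(2\kappa).$$
The hypotheses give $\Delta\le1/3$ and $\Delta T\ge1/3$, so $n\le27\Delta T$. They also give $y\ge1/(6\sqrt T)\ge3^{-H/4}$.

*Construction.* The state is $(\chi,x)$. The agent's action is $(\ell,i)$, with an arm $i\in\{1,\dots,n\}$. The system with hidden arm $i^*$ is
$$\chi_{h+1}=\varepsilon_h,\qquad x_{h+1}=4\,\mathrm{cl}(x_h)+\kappa^{-1}\big[\ell+\bar a_h+\Delta-\Delta\min\{|\chi_h|,1\}\mathbf 1\{i\ne i^*\}\big].$$
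The noise is $(\varepsilon_h,0)$, where $\varepsilon_h\in\{0,\pm1\}$ is symmetric and $\mathbb P(\varepsilon_h\ne0)=8\Delta/H$. Proposition 2(b) applies with $A=Q=0$, $B=(0,1/\kappa)^\top$ and $L_g=6\kappa$. This gives $K=12\kappa$, and $f$ is $7$-Lipschitz.

*Slope.* The update is nondecreasing in $x$ and $\bar a$, and the reward is nondecreasing in $x$. Thus $\bar a\equiv-\rho$ is a worst-case adversary. Efforts above $\rho$ are dominated by $\ell=\rho$. Raising both $\rho$ and $\ell\le\rho$ by $\Delta'\le1$ leaves the states unchanged and costs $\Delta'/16$. Hence $M(\rho)\le1/16$.

*Model.* Call an arm *tested* once it has been played at a step with $\chi_h\ne0$. That transition reveals whether it is $i^*$. Let the *null system* be the one in which the indicator always equals one.

On tested arms, the model predicts exactly and reports zero uncertainty. On other arms, it predicts the null system and reports uncertainty $\Delta\kappa^{-1}\min\{|\chi|,1\}$ in the second coordinate. This model is calibrated with $\beta_t=1$. Each arm contributes to (2) at most once, so the sum is at most
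$$n\Delta^2/\kappa^2\le27\Delta^3T/\kappa^2=\Lambda.$$

*A wrong arm costs at least $\Delta/32$.* The policy $(\rho-\Delta,i^*)$ keeps $x\ge0$ and has value $v^*=\frac12+\frac1{16}(2-\rho+\Delta)$. Now let $i\ne i^*$ and $\bar a\equiv-\rho$.

- If $\ell\ge\rho-\Delta/2$, the value is at most $v^*-\Delta/32$.
- If $\rho-2\Delta\le\ell<\rho-\Delta/2$, then $x_{h+1}\le4\,\mathrm{cl}(x_h)+y$ always, and $\varepsilon_j\ne0$ implies $x_{j+2}\le-y$. There are $H/4-1\ge H/8$ indices $j\ge0$ with $j+2\le H/4$. So Lemma 6 applies with probability at least $1-e^{-\Delta}\ge\Delta/2$. The value is at most $v^*+\Delta/16-\Delta/8$.
- If $\ell<\rho-2\Delta$, Lemma 6 applies with $h_0=1$. The value is at most $7/16\le v^*-1/8$.

*The hidden arm is rarely played.* Couple the learner's run with its run on the null system, using the same noise and internal randomness. The runs agree until $i^*$ is tested, and the null run is independent of $i^*$. Each episode tests at most one arm, and does so with probability at most $8\Delta$. Thus, for every $t\le T$,
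$$\mathbb P(i_t=i^*)\le\frac{8\Delta T+1}{n}\le\frac12.$$
Therefore $\mathbb E\,R_T(\rho)\ge\Delta T/64$, which is the stated bound. ∎

**Proof of Theorem 4.** Let $a\in[0,1]$, let the reward be $\frac12(1+\mathrm{cl}(x))$, and consider
$$x_{h+1}=4\,\mathrm{cl}(x_h)+\rho_0+g(a)+\bar a_h,$$
with $g$ in the unit ball of the Matérn-$\nu$ RKHS. This space is norm-equivalent to the Sobolev space of order $\nu+\frac12$ (Wendland, 2005, Chapter 10). For $\nu>1$, its unit ball is uniformly Lipschitz. The first claim follows from Proposition 2(b), and from Proposition 1 with $\varsigma=0$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, with maximum one. Put $y=3^{-H/4}$ and
$$g_j(a)=y\big(\psi(na-j)-1\big),\qquad j=0,\dots,n-1.$$
By Sobolev scaling, $g_j$ has RKHS norm at most $C_\nu yn^\nu$. Choose $n=\lfloor(C_\nu y)^{-1/\nu}\rfloor$. If $n=0$, the claim is trivial with the constant $c_\nu$ given below.

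At power $\rho_0$, a maximizer of $g_j$ keeps $x\ge0$ and has value $1/2$. By Lemma 6, every action outside $(j/n,(j+1)/n)$ has value at most $1/4$.

Draw $j$ uniformly and couple the run with the run on $g\equiv-y$. The runs agree until the $j$-th interval is played. In the second run, the $T$ episodes and the output touch at most $T+1$ intervals. The success probability is therefore at most $(T+1)/n$, which forces $T+1>n/2$. The claim follows with $c_\nu=\frac12C_\nu^{-1/\nu}$. ∎

**Proof of Proposition 3.** Use the reward (8) and the noise-free system
$$x_{h+1}=4\,\mathrm{cl}(x_h)+\ell+\bar a_h+\vartheta,$$
where $|\vartheta|\le1$ is unknown and its true value is zero. Proposition 2(b) with $L_g=5$ gives $K=10$.

Model $\vartheta$ with the constant kernel, the regularizer $pH=H$ prescribed by Curi et al. (2021), and $\beta_t\ge1$. In episode $t$, the posterior mean is zero and the posterior variance is $H/(H+(t-1)H)=1/t$.

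RH-UCRL maximizes, over $\ell$, the worst-case return under the most favorable hallucination. By monotonicity, the adversary in this problem plays $-\rho$ and the hallucination adds $\beta_t/\sqrt t$. For $\ell\ge\rho-\beta_t/\sqrt t$, the optimistic value is $\frac12+\frac1{16}(2-\ell)$, which is strictly decreasing in $\ell$. For $t\le3^{H/2}$, it follows that
$$\ell_t\le\max\{-1,\ \rho-\beta_t/\sqrt t\}\le\rho-3^{-H/4}.$$
On the true system, Lemma 6 gives $F(\pi_t,\rho)\le7/16$, while $\ell=\rho$ achieves at least $9/16$. Every episode therefore incurs regret at least $1/8$. ∎
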